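# Multicalibrated Venn Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper strengthens the validity theorem for Venn predictors from perfect calibration to perfect multicalibration. For any $d$-dimensional space of functions of the object, such as the span of $d$ overlapping groups, we construct a randomized Venn predictor one of whose two probabilities is exactly multicalibrated under exchangeability. The predictor also outputs a single probability whose expected distance from the multicalibrated one is $O((d/n)^{2/3}\ln^2 n)$, where $n$ is the number of observations. No boundedness or conditioning assumptions are made on the functions. We prove that this rate is optimal up to the logarithmic factor for every $d\ge2$, even for IID observations. The standard Venn predictor with the same validity can need a number of observations exponential in $d$.

## 1 Introduction

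A Venn predictor [21] outputs two probabilities, $P_0$ and $P_1$, for the binary label $Y$ of a test object $X$. Vovk and Petej [20, Theorem 1] proved that, for IID observations, the probability indexed by the true label is perfectly calibrated:
$$
\mathbb E(Y\mid P_Y)=P_Y\quad\text{a.s.}\tag{1}
$$
This is a statement about the whole population, and it allows the predictions to be badly calibrated on subpopulations. Disjoint subpopulations can be handled one at a time. If $d$ subpopulations overlap, the same device uses up to $2^d$ cells, and its predictions can be vacuous until the number of observations is of that order.

Property (1) has since been extended to general loss functions [19], predictive distributions [1], and unbounded regression [8, 16]. For binary labels and probability forecasts these extensions give (1) again. The closest result to ours is due to van der Laan and Alaa [19], who generalize a method for conformal prediction from [9]. For a finite-dimensional space $\mathcal H$ of functions they construct a predictor satisfying
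$$
\mathbb E\bigl(h(X)(Y-P_Y)\bigr)=0\quad\text{for all }h\in\mathcal H.\tag{2}
$$
They call this Venn multicalibration. However, (2), also known as multiaccuracy [13], does not condition on the prediction and does not imply (1). The exact form of multicalibration in the original sense of [11] is
$$
\mathbb E\bigl(h(X)(Y-P_Y)\mid P_Y\bigr)=0\quad\text{a.s., for all }h\in\mathcal H.\tag{3}
$$
When $\mathcal H$ contains the constants, (3) implies both (1) and (2).

The vacuous prediction $(P_0,P_1)=(0,1)$ satisfies (3), so the problem is to satisfy (3) with a $P_Y$ that can be located accurately before $Y$ is seen. Our main result, Theorem 1 in Section 2, achieves this with accuracy $O((d/n)^{2/3}\ln^2n)$ for every $\mathcal H$ of dimension $d$. The predictor is defined in Section 3 and analysed in Section 4. We know of no earlier predictor satisfying (3) whose accuracy tends to zero for a general $\mathcal H$, even when $d=2$.

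Section 5 shows that the rate $(d/n)^{2/3}$ cannot be improved (Theorem 2). It also finds the exact minimax value of $\mathbb E|P_1-P_0|$ for $d$ groups. That value stays bounded away from zero for $n\le2^d$, which is why we measure accuracy by the distance from $P_Y$ to a single announced probability.

This measure is a relative of the lower distance to calibration [3]. For ordinary calibration, an average distance $O(n^{-1/2})$ is attainable even against an adversary [17, 2]. Distances to multicalibration are studied in [6, 5], and [5] shows that a function of the object can be nearly calibrated on every group while being far from all perfectly multicalibrated functions. Most work on multicalibration concerns its approximate versions. For example, [15] obtains an average *squared* error $\tilde O(n^{-2/3})$ against bounded linear functions, and [4] determines the sample complexity for expected multicalibration error. These results do not provide the identity (3).

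Our results are about statistical efficiency and binary labels. The predictor solves a system of linear inequalities of size exponential in $n$, and we do not claim that it is practical. As in (1) and (2), all expectations include averaging over the training sequence.

## 2 Fractional Venn predictors

An *observation* is a pair $z=(x,y)\in\mathbf Z:=\mathbf X\times\{0,1\}$, where $\mathbf X$ is a measurable space. Fix the length $l\ge1$ of the training sequence and put $n:=l+1$. The random observations are $(X_1,Y_1),\dots,(X_n,Y_n)$, and $(X,Y):=(X_n,Y_n)$ is the test observation. Fix also a linear space $\mathcal H$ of measurable functions $\mathbf X\to\mathbb R$ that contains the constants and has dimension $d<\infty$.

A *predictor* is a Markov kernel that takes a training sequence and a test object and outputs a triple $(P_0,P_1,P)\in[0,1]^3$. The pair $(P_0,P_1)$ is its *multiprobabilistic prediction*, and $P$ is its *probabilistic prediction*. Its *radius* is $\mathbb E|P-P_Y|$ and its *width* is $\mathbb E|P_1-P_0|$.

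Let $G\subset[0,1]$ be finite. A *fractional taxonomy* for $\mathcal H$ measurably assigns to each $(z_1,\dots,z_n)\in\mathbf Z^n$ a matrix $K=(K_{ir})$ whose rows, $i=1,\dots,n$, are probability distributions on $G$. We require that permuting the observations permutes the rows in the same way, and that
$$
\sum_{i=1}^nK_{ir}(y_i-r)h(x_i)=0\quad\text{for all }r\in G,\ h\in\mathcal H.\tag{4}
$$
Here $K_{ir}$ is the share of observation $i$ that goes to category $r$. For $h=1$, (4) says that the weighted frequency of 1s in category $r$ is $r$.

A *fractional Venn predictor* for $\mathcal H$ is a predictor such that, for some fractional taxonomy and both $y\in\{0,1\}$, the distribution of $P_y$ is the last row of the matrix assigned to $(z_1,\dots,z_l,(x,y))$. Ordinary Venn predictors are the case where $\mathcal H$ consists of the constants and all $K_{ir}\in\{0,1\}$.

### Validity and efficiency of fractional Venn predictors

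We say that $P_Y$ is *perfectly multicalibrated* if (3) holds for all $h\in\mathcal H$ with $\mathbb E|h(X)|<\infty$. In particular, if $\mathcal H$ contains the indicator of a group of positive probability, then (1) holds conditionally on $X$ being in that group. The symmetry argument of [20] extends directly to our setting.

**Proposition 1.** *If the observations are exchangeable, then $P_Y$ is perfectly multicalibrated for every fractional Venn predictor for $\mathcal H$.*

*Proof.* For each $r\in G$, exchangeability and (4) give
$$
\mathbb E\bigl(h(X)(Y-r)1_{\{P_Y=r\}}\bigr)
=\mathbb E\bigl(h(X_n)(Y_n-r)K_{nr}\bigr)
=\frac1n\mathbb E\sum_{i=1}^nh(X_i)(Y_i-r)K_{ir}=0.\qquad\square
$$

The difficulty lies in finding a taxonomy that satisfies (4) and is informative.

**Theorem 1.** *There is a universal constant $C$ with the following property. For every $n\ge2$ and every $\mathcal H$ of dimension $d$, there is a fractional Venn predictor for $\mathcal H$ such that $P$ lies between $P_0$ and $P_1$ and, whenever the observations are exchangeable, $P_Y$ is perfectly multicalibrated and*
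$$
\mathbb E|P-P_Y|\le\varepsilon_{n,d}:=C\,(d/n)^{2/3}\ln^2n.\tag{5}
$$

In words, the announced probability $P$ is on average within $\varepsilon_{n,d}$ of one probability that is exactly calibrated on all groups at once. The theorem applies to a random ordering of any fixed data set, so (5) is also a worst-case leave-one-out bound. The proof is given in Sections 3 and 4.

**Corollary 1.** *The predictor of Theorem 1 has the following properties.*

*(a) If the observations are IID and $\alpha\le\mathbb P(Y=1\mid X)\le1-\alpha$ a.s. for some $\alpha>0$, then its width is at most $\varepsilon_{n,d}/\alpha$.*

*(b) If the observations are exchangeable, then $\mathbb E(Y-P)^2\le\mathbb E(Y-h(X))^2+2\varepsilon_{n,d}$ for all $h\in\mathcal H$.*

*Proof.* (a) Given $X$ and $(P_0,P_1,P)$, each label has probability at least $\alpha$. The conditional expectation of $|P-P_Y|$ is therefore at least $\alpha(|P-P_0|+|P-P_1|)\ge\alpha|P_1-P_0|$.

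(b) We may assume $\mathbb Eh(X)^2<\infty$. By (3), $Y-P_Y$ is orthogonal to $P_Y-h(X)$, and so $\mathbb E(Y-P_Y)^2\le\mathbb E(Y-h(X))^2$. The square loss is 2-Lipschitz on $[0,1]$. $\square$

In (b), $\mathcal H$ may contain the scoring functions of any classifiers trained on separate data.

**Remark.** Splitting observations between categories is essential. Let $\mathcal H$ be the affine functions on $\mathbf X=[0,1]$, and let the objects be IID and uniform. If all $K_{ir}\in\{0,1\}$, a nonempty category with $0<r<1$ imposes, by (4), one of finitely many nontrivial linear relations on $X_1,\dots,X_n$. This has probability zero, so $P_Y=Y$ a.s.

## 3 Minimax Venn predictors

Let $m$ be a positive integer and $G:=\{0,1/m,\dots,1\}$. Fix objects $x_1,\dots,x_n$. As in the one-inclusion method [10], we plan the predictions for all label sequences $\vec y\in\{0,1\}^n$ and all positions of the test object together. Write $\vec y_{-i}$ for $\vec y$ without its $i$th element.

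The unknowns are probability distributions $\nu_i(\cdot\mid\vec y_{-i})$ on $G$ and $\Lambda_i^{\vec y}$ on $G\times G$. For every $\vec y$ we require
$$
\sum_r\Lambda_i^{\vec y}(p,r)=\nu_i(p\mid\vec y_{-i})\quad\text{for all }i,\ p,\tag{6}
$$
$$
\sum_{i,p}\Lambda_i^{\vec y}(p,r)(y_i-r)h(x_i)=0\quad\text{for all }r\in G,\ h\in\mathcal H,\tag{7}
$$
$$
\frac1n\sum_{i,p,r}\Lambda_i^{\vec y}(p,r)\,|p-r|\le\varepsilon.\tag{8}
$$

**Proposition 2.** *There is a universal constant $C'$ such that (6)–(8) have a solution for $\varepsilon:=C'(m^{-2}+dm\ln^3n/n)$, whatever the objects are.*

The *minimax Venn predictor* uses this $\varepsilon$ and $m:=\lceil(n/(d\ln^3n))^{1/3}\rceil$.

> **Algorithm 1** (minimax Venn predictor)
>
> **Input:** training sequence $(z_1,\dots,z_l)$ and test object $x_n$.
>
> **Output:** $(P_0,P_1,P)$.
>
> 1. Find the solution $(\nu,\Lambda)$ of (6)–(8) of least Euclidean norm.
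> 2. Draw $p$ from $\nu_n(\cdot\mid y_1,\dots,y_l)$.
> 3. For $y\in\{0,1\}$, draw $P_y$ from $\Lambda_n^{(y_1,\dots,y_l,y)}(p,\cdot)/\nu_n(p\mid y_1,\dots,y_l)$.
> 4. Let $P$ be the point between $P_0$ and $P_1$ that is nearest to $p$.

*Proof of Theorem 1.* By Proposition 2 the solutions form a nonempty compact convex set, so the solution of least norm is unique. It is therefore equivariant under permutations of the objects. It is also a semialgebraic, and hence Borel, function of the values of a basis of $\mathcal H$ at $x_1,\dots,x_n$. By (7), $K_{ir}:=\sum_p\Lambda_i^{\vec y}(p,r)$ is a fractional taxonomy. By (6), Algorithm 1 is a fractional Venn predictor for it, and Proposition 1 applies.

Given all $n$ observations, $(p,P_Y)$ has distribution $\Lambda_n^{\vec y}$. Exchangeability and (8) give $\mathbb E|P-P_Y|\le\mathbb E|p-P_Y|\le\varepsilon$. If $d\ln^3n\le n$, our choice of $m$ gives $\varepsilon\le3C'(d/n)^{2/3}\ln^2n$. Otherwise (5) is trivial for $C\ge1$. $\square$

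We prove Proposition 2 by duality. Linear programming duality is used for the distance to calibration in [3], and the minimax theorem in [17]. For a family of multipliers $a=(a_r)_{r\in G}\in\mathcal H^G$ and $p\in G$, define the loss
$$
\psi_a(i,p,y):=\min_{r\in G}\bigl(|p-r|+a_r(x_i)(y-r)\bigr).\tag{9}
$$

*Proof of Proposition 2.* For fixed $\nu$ and $\vec y$, conditions (6)–(7) can be met by taking $r=y_i$. By linear programming duality, the least value of the left-hand side of (8) under these conditions is the supremum over $a$ of
$$
L(\nu;\vec y,a):=\frac1n\sum_{i,p}\nu_i(p\mid\vec y_{-i})\,\psi_a(i,p,y_i).
$$
We therefore need a $\nu$ with $L(\nu;\vec y,a)\le\varepsilon$ for all pairs $(\vec y,a)$. The set of all $\nu$ is a polytope and $L$ is linear in $\nu$, so by compactness it suffices to treat finitely many pairs. By the minimax theorem it then suffices to find, for each probability distribution on these pairs, a $\nu$ with $\mathbb EL\le\varepsilon$. Lemma 1 below provides it. $\square$

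**Lemma 1.** *Let $(\vec Y,A)$ be a random element of $\{0,1\}^n\times\mathcal H^G$ taking finitely many values. Then*
$$
c:=\min_\nu\mathbb EL(\nu;\vec Y,A)\le C'\Bigl(\frac1{m^2}+\frac{dm\ln^3n}{n}\Bigr).\tag{10}
$$

## 4 Predicting against random multipliers

This section proves Lemma 1. The symbol $\lesssim$ hides universal constants. Put
$$
\delta:=\frac1{2m^2},\qquad D:=dm\ln n,\qquad k:=\lceil\log_2n\rceil,\qquad v(p):=p(1-p).
$$
We may assume $c\ge0$, and we must show $c\lesssim\delta+k^2D/n$.

We will reveal the labels in random order. Predicting each label by its conditional probability loses, apart from $\delta$, only through the covariance between the label and the multipliers. If much covariance accumulates, the effect of the multipliers on the remaining labels becomes predictable (Lemma 5). A predictable effect can be exploited by shifting the predictions, and $c\ge0$ limits how much there is to exploit (Lemma 4). These two facts force the covariances to be small.

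### Truncated losses

Extend $\psi_a(i,p,y)$ to $p\in[0,1]$ by linear interpolation. This is the expected loss when $p$ is rounded, at random and without bias, to a neighbouring point of $G$. The function $\psi_a$ is concave in $a$ and 1-Lipschitz in $p$. Taking $r=y$ in (9) shows that $\psi_a(i,p,y)\le|y-p|$. Define
$$
\chi_a:=\max(\psi_a,-2),\qquad g_a(i,p):=\chi_a(i,p,1)-\chi_a(i,p,0),
$$
$$
\gamma_a(i,p):=\delta-p\,\chi_a(i,p,1)-(1-p)\,\chi_a(i,p,0).
$$
Then $|g_a|\le3$, the function $g_a$ is 2-Lipschitz in $p$, and
$$
\psi_a(i,p,y)\le\chi_a(i,p,y)=(y-p)\,g_a(i,p)-\gamma_a(i,p)+\delta.\tag{11}
$$
We measure the nonlinearity of $a\mapsto g_a$ by the *defect*
$$
e_{a,a'}:=g_{(a+a')/2}-\tfrac12(g_a+g_{a'}).
$$

**Lemma 2.** *(a) We have $0\le\gamma_a\le3$.*

*(b) For all $a,a',i,p$,*
$$
v(p)\,|e_{a,a'}(i,p)|\le7\bigl(\gamma_a(i,p)+\gamma_{a'}(i,p)\bigr).\tag{12}
$$

*(c) There is a map $a\mapsto\hat a$ from $\mathcal H^G$ into a finite subset of $\mathcal H^G$ of log-cardinality $\lesssim D$ such that $\|\chi_a-\chi_{\hat a}\|_\infty\le1/n$.*

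*Proof.* We omit $i$ and write $w_1:=p$ and $w_0:=1-p$.

(a) The upper bound follows from $\chi_a\ge-2$. For $p\in G$, taking $r=p$ in (9) gives $\sum_yw_y\psi_a(p,y)\le0$. For general $p$, let $R$ be its random rounding and let $f:=\psi_a(\cdot,1)-\psi_a(\cdot,0)$, which is 2-Lipschitz. Then
$$
\sum_yw_y\psi_a(p,y)\le\mathbb E\bigl((p-R)f(R)\bigr)=\mathbb E\bigl((p-R)(f(R)-f(p))\bigr)\le2\operatorname{Var}R\le\delta.
$$
So $\gamma_a\ge0$ if neither value is truncated. If $\psi_a(p,y)<-2$ for some $y$, then $\chi_a(p,1-y)\le w_y$ gives $\gamma_a\ge2w_y-w_y=w_y\ge0$.

(b) Let $\Delta_y$ be the value of $\chi_{(a+a')/2}-\frac12(\chi_a+\chi_{a'})$ at $(p,y)$, and let $\gamma:=\gamma_a+\gamma_{a'}$. If neither $\psi_a(p,y)$ nor $\psi_{a'}(p,y)$ is below $-2$, then $\Delta_y\ge0$ by concavity. Otherwise $\Delta_y\ge-3/2$, and $w_y\le\gamma$ by the proof of (a). In both cases $w_y\max(-\Delta_y,0)\le3\gamma/2$. We also have $\sum_yw_y\Delta_y=\gamma/2-\gamma_{(a+a')/2}\le\gamma/2$. Hence
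$$
v(p)|\Delta_1-\Delta_0|\le\sum_yw_y|\Delta_y|\le\gamma/2+6\gamma.
$$

(c) Clipping the numbers $a_r(x_i)(y-r)$ in (9) to $[-3,1]$ does not change $\chi_a$. Indeed, fix $i$ and $y$. If one of these numbers is at most $-3$, then $\chi_a(i,\cdot,y)\equiv-2$ both before and after clipping. Numbers that are at least 1 never improve on the choice $r=y$.

For each $r$, compare these $2n$ numbers with the $4n+1$ multiples of $1/n$ in $[-3,1]$. This gives $N=2n(4n+1)$ affine inequalities in $a_r$, and $N$ affine inequalities on a $d$-dimensional space have at most $(N+1)^d$ truth patterns. Let $\hat a$ be a fixed representative of the families having the same $m+1$ patterns as $a$. The clipped numbers for $a$ and $\hat a$ differ by at most $1/n$, and hence so do $\chi_a$ and $\chi_{\hat a}$. $\square$

### Revealing the labels

Let $J_1,\dots,J_n$ be a uniformly random ordering of $\{1,\dots,n\}$, independent of $(\vec Y,A)$. Let $\mathcal G_t$ be the $\sigma$-algebra generated by $(J_s,Y_{J_s})$, $s<t$, and let $U_t:=\{J_t,\dots,J_n\}$. Given $\mathcal G_t$, the ordering of $U_t$ is uniform and independent of $(\vec Y,A)$. Put
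$$
q_t(i):=\mathbb P(Y_i=1\mid\mathcal G_t),\qquad q_{st}:=q_s(J_t)\quad(s\le t),
$$
$$
\bar g_t(i,p):=\mathbb E\bigl(g_A(i,p)\mid\mathcal G_t\bigr),\qquad
\Gamma_t(p):=\mathbb E\bigl((Y_{J_t}-q_{tt})\,g_A(J_t,p)\mid\mathcal G_t,J_t\bigr).
$$

Suppose $p\in[0,1]$ is chosen using $\mathcal G_t$, $J_t$ and independent randomization. Given $J_t=i$, the random rounding of $p$ is a randomized function of $\vec Y_{-i}$, and so defines a $\nu_i$. The definition of $c$ yields
$$
\mathbb E\,\psi_A(J_t,p,Y_{J_t})\ge c\ge0.\tag{13}
$$

Let $\hat q_t:=\mathbb P(Y_{J_t}=1\mid\mathcal G_t,J_t,\hat A)$ and $I_t:=\mathbb E(\hat q_t-q_{tt})^2$. By Pinsker's inequality, $2I_t$ is at most the conditional mutual information between $\hat A$ and $Y_{J_t}$ given $(\mathcal G_t,J_t)$. As in [18], the chain rule bounds the sum of these informations by the entropy of $\hat A$. Therefore
$$
\sum_{t=1}^nI_t\lesssim D.\tag{14}
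$$

Set $\omega_{tt}:=1$ and $\omega_{st}:=1/n$ for $s<t$, so that $\sum_{s\le t}\omega_{st}\le2$. The quantities to be bounded are
$$
W_t:=I_t+\sum_{s\le t}\omega_{st}\,\mathbb E|\Gamma_t(q_{st})|\le7,\qquad\Phi_T:=\sum_{t<T}W_t.
$$
Indeed, taking $p=q_{tt}$ in (13) and using (11) gives
$$
c\le W_t+\delta\quad\text{for all }t.\tag{15}
$$

Fix $T\in\{1,\dots,n\}$ and put $u:=|U_T|=n+1-T$. For a function $f(i,p)$ define
$$
S(f):=\sum_{s<T}f(J_s,q_{ss}),\qquad S'(f):=\sum_{s<T}\frac1u\sum_{i\in U_T}f(i,q_s(i)),
$$
$$
N^\sigma(f):=\sum_{t<T}\sum_{s\le t}\omega_{st}\,\sigma_{st}\,(Y_{J_t}-q_{tt})\,f(J_t,q_{st}).
$$
Here $\sigma$ is any array in which $\sigma_{st}\in[-1,1]$ is determined by $(\mathcal G_t,J_t)$. All three functionals are $\mathcal G_T$-measurable.

Let $\mathcal F$ consist of all the functions $g_a$ and $e_{a,a'}$. Let $\mathcal F_+$ consist of all $\gamma_a$ and all $vf^2$ with $f\in\mathcal F$. By Lemma 2, both classes are bounded by a universal constant and have $O(1/n)$-nets in the uniform norm of log-cardinality $O(D)$. The next lemma uses standard exponential bounds with a variance offset (cf. [14]).

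**Lemma 3.** *Let $\varphi\in\mathcal F_+$ and $f\in\mathcal F$ be random, with arbitrary dependence on everything else. Then*
$$
\mathbb ES(\varphi)\lesssim\mathbb ES'(\varphi)+nD/u,\qquad\mathbb ES'(\varphi)\lesssim\mathbb ES(\varphi)+nD/u,\tag{16}
$$
*and, for all $\sigma$ and $\kappa\in(0,1]$,*
$$
\mathbb EN^\sigma(f)\lesssim\kappa\,\mathbb ES(vf^2)+D/\kappa.\tag{17}
$$

*Proof.* If each of $M$ random variables $\xi$ satisfies $\mathbb Ee^\xi\le1$, their maximum has expectation at most $\ln M$. We apply this fact to nets of our classes. Passing to a net changes a sum of at most $n$ terms by $O(1)$. All conditional expectations below are computed for a fixed function, and the random function is substituted after taking the supremum over the class.

Let $\zeta_t\in[0,1]$ be adapted to a filtration, and let $\bar\zeta_t$ be its conditional expectation given the past. Since $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$,
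$$
\mathbb E\exp\sum_t(\zeta_t-2\bar\zeta_t)\le1,\qquad\mathbb E\exp\sum_t(\bar\zeta_t/2-\zeta_t)\le1.
$$
Now suppose that there are at most $n$ terms $\zeta_t$, which are nonnegative, bounded by a universal constant, and $O(1)$-Lipschitz functions of a member of one of our classes. After rescaling we obtain the following *comparison*: for a random member of the class, each of $\mathbb E\sum\zeta_t$ and $\mathbb E\sum\bar\zeta_t$ is at most twice the other plus $O(D)$.

For (16), let $\bar\varphi_s$ be the average of $\varphi(i,q_s(i))$ over $i\in U_s$. It equals $\mathbb E(\varphi(J_s,q_{ss})\mid\mathcal G_s)$, so the comparison applies to $S(\varphi)$ and $\sum_{s<T}\bar\varphi_s$. Given $\mathcal G_s$, the set $U_T$ is a uniformly random $u$-element subset of $U_s$. By [12, Theorem 4], the expectation of a continuous convex function of a sum sampled without replacement is at most its expectation under sampling with replacement. So the same exponential bounds, and the same comparison, hold for $\sum_{i\in U_T}\varphi(i,q_s(i))$ and $u\bar\varphi_s$. Dividing by $u$ and summing over $s<T$ gives (16).

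For (17), write $N^\sigma(f)=\sum_{t<T}b_t(Y_{J_t}-q_{tt})$. For fixed $f$, the coefficient $b_t$ is determined by $(\mathcal G_t,J_t)$ and satisfies
$$
|b_t|\le12,\qquad b_t^2\le2\sum_{s\le t}\omega_{st}f(J_t,q_{st})^2.
$$
With $\lambda:=\kappa/12$, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$
\mathbb E\exp\Bigl(\lambda N^\sigma(f)-\lambda^2\sum_{t<T}v(q_{tt})b_t^2\Bigr)\le1.
$$
Hence, for random $f$,
$$
\mathbb EN^\sigma(f)\lesssim\frac D\kappa+\kappa\,\mathbb ES(vf^2)+\kappa Q,\qquad
Q:=\frac1n\sum_{s<T}\mathbb E\sum_{t=s}^nv(q_{tt})f(J_t,q_{st})^2.
$$
To bound $Q$, put $\rho_s(i):=(Y_i-q_s(i))^2f(i,q_s(i))^2$. For fixed $f$ and $t\ge s$,
$$
\begin{aligned}
v(q_{tt})f(J_t,q_{st})^2&\le\mathbb E(\rho_s(J_t)\mid\mathcal G_t,J_t),\\
\frac1n\sum_{i\in U_s}\rho_s(i)&\le\mathbb E(\rho_s(J_s)\mid\mathcal G_s,\vec Y),\\
\mathbb E(\rho_s(J_s)\mid\mathcal G_s,J_s)&=v(q_{ss})f(J_s,q_{ss})^2.
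\end{aligned}
$$
Apply the comparison with these three filtrations in turn, the first time in $t$ for each fixed $s$, and then twice in $s$:
$$
Q\lesssim\frac1n\sum_{s<T}\mathbb E\sum_{i\in U_s}\rho_s(i)+D
\lesssim\mathbb E\sum_{s<T}\rho_s(J_s)+D
\lesssim\mathbb ES(vf^2)+D.\qquad\square
$$

### The predictable part of the multipliers

Put
$$
B_T:=\mathbb ES'(v\bar g_T^2)=\sum_{s<T}\mathbb E\bigl(v(q_{sT})\,\bar g_T(J_T,q_{sT})^2\bigr).
$$
The next two lemmas bound $B_T$ and $\Phi_T$ in terms of each other.

**Lemma 4.** $B_T\lesssim\Phi_T+nW_T+n\delta+1$.

*Proof.* Fix $s<T$ and abbreviate $p:=q_{sT}$, $q:=q_{TT}$, $\bar g:=\bar g_T(J_T,\cdot)$ and $b:=\bar g(p)$. Since $|b|\le3$, the point $p':=p+v(p)b/3$ lies in $[0,1]$. The Lipschitz property gives $|\bar g(p')-b|\le|b|/6$. So there is $\lambda\in[0,1]$, determined by $(\mathcal G_T,J_T)$, with $\lambda\bar g(p')=b/2$.

By (11), the expected loss of a prediction $r$ given $(\mathcal G_T,J_T)$ is at most $(q-r)\bar g(r)+\Gamma_T(r)+\delta$. Predict $p'$ with probability $\lambda$ and $q$ otherwise. Then (13) gives
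$$
\tfrac16\mathbb E\bigl(v(p)b^2\bigr)\le\tfrac12\mathbb E\bigl((q-p)b\bigr)+\mathbb E|\Gamma_T(p')|+\mathbb E|\Gamma_T(q)|+\delta.\tag{18}
$$

We bound the first two terms on the right. Given $(\mathcal G_s,\vec Y,A)$, both $J_T$ and $J_s$ are uniform on $U_s$. Therefore
$$
\mathbb E\bigl((q-p)b+\Gamma_T(p)\bigr)=\mathbb E\bigl((Y_{J_T}-q_{sT})\,g_A(J_T,q_{sT})\bigr)=\mathbb E\,\Gamma_s(q_{ss})\le W_s.
$$
Next, replace $g_A$ by $g_{\hat A}$ in the definition of $\Gamma_T$ and condition further on $\hat A$. This gives
$$
\mathbb E|\Gamma_T(p')-\Gamma_T(p)|\le2\,\mathbb E\bigl(|p'-p|\,|\hat q_T-q|\bigr)+\frac4n
\le\frac1{12}\mathbb E\bigl(v(p)b^2\bigr)+\frac{I_T}3+\frac4n.
$$
Substituting both bounds into (18), we obtain
$$
\mathbb E\bigl(v(p)b^2\bigr)\lesssim W_s+\mathbb E|\Gamma_T(q_{sT})|+\mathbb E|\Gamma_T(q_{TT})|+I_T+\delta+1/n.
$$
Summing over $s<T$ proves the lemma. $\square$

Lemma 3 cannot be applied to $\bar g_T$, which need not belong to $\mathcal F$. Instead we average multipliers drawn from their conditional distribution, in the manner of Maurey's empirical method. We average them two at a time so that (12) controls the error.

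**Lemma 5.** *There is a universal $\kappa_0\in(0,1]$ such that, for $0<\kappa\le\kappa_0/k$,*
$$
\Phi_T\lesssim\kappa B_T+\kappa knD/u+D/\kappa+k^2D+n\delta.
$$

*Proof.* Given $\mathcal G_T$, draw $2^k$ independent samples from the conditional distribution of $A$. Place them at the leaves of a complete binary tree, and give each internal node the average of its two children. All nodes of height $j$ have the same joint distribution with $\mathcal G_T$. Let $M_j$ be one of them, and put
$$
N_j:=\sup_\sigma\mathbb EN^\sigma(g_{M_j}),\qquad N_*:=\max_{0\le j\le k}N_j.
$$
These numbers are finite and nonnegative. Taking $\sigma_{st}:=\operatorname{sign}\Gamma_t(q_{st})$ and using (14) gives $\Phi_T\le N_0+O(D)$. So it suffices to bound $N_*$.

The function $a\mapsto\sum_{t<T}\psi_a(J_t,q_{tt},Y_{J_t})$ is concave and $\mathcal G_T$-measurable. Its expectation at $A$, and so at each leaf, is nonnegative by (13). By concavity its expectation at $M_j$ is also nonnegative. Hence (11), with $\sigma_{st}:=1_{\{s=t\}}$, gives
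$$
\mathbb ES(\gamma_{M_j})\le N_*+n\delta\quad\text{for all }j.\tag{19}
$$

Let $e_j$ be the defect of two siblings of height $j$. Since $|e_j|\le6$, (12) and (19) give $\mathbb ES(ve_j^2)\lesssim N_*+n\delta$. By linearity,
$$
\mathbb EN^\sigma(g_{M_j})=\mathbb EN^\sigma(g_{M_{j+1}})+\mathbb EN^{-\sigma}(e_j).
$$
So (17) yields, for a universal $C_1\ge1$ and every $\eta\in(0,1]$,
$$
N_j\le N_{j+1}+C_1\bigl(\eta(N_*+n\delta)+D/\eta\bigr).
$$
Take $\eta:=1/(2C_1k)$ and sum from a maximizing $j$ up to $k-1$. The total coefficient of $N_*$ on the right is at most $1/2$, and so
$$
N_*\lesssim N_k+n\delta+k^2D.\tag{20}
$$

It remains to bound $N_k$. Let $\tilde g$ be the average of $g_a$ over the leaves $a$. The difference $g_{M_k}-\tilde g$ is the sum, over $j<k$, of the average defect of the sibling pairs of height $j$. Its absolute value is at most 6. Using (12), then (16), and then (19), we get
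$$
\mathbb ES'\bigl(v(g_{M_k}-\tilde g)^2\bigr)\le6\,\mathbb ES'\bigl(v|g_{M_k}-\tilde g|\bigr)
\lesssim\sum_{j<k}\mathbb ES'(\gamma_{M_j})\lesssim k(N_*+n\delta+nD/u).
$$
Conditional independence of the leaves gives $\mathbb E(\tilde g^2\mid\mathcal G_T)\le\bar g_T^2+9/n$ pointwise, so $\mathbb ES'(v\tilde g^2)\le B_T+9$. Now apply (17) to $g_{M_k}$ and (16) to $vg_{M_k}^2$:
$$
N_k\lesssim\kappa B_T+\kappa k(N_*+n\delta+nD/u)+D/\kappa.
$$
Insert this into (20). If $\kappa_0$ is small enough, the term $\kappa kN_*$ is absorbed by the left-hand side. $\square$

*Proof of Lemma 1.* Choose $T\in\{1,\dots,n\}$ to maximize $u\Phi_T=(n+1-T)\Phi_T$. We claim that
$$
u\Phi_T\lesssim n(k^2D+n\delta).
$$
If $u=1$, this follows from $\Phi_T\le7n$. If $u\ge2$, maximality gives $(u-1)(\Phi_T+W_T)\le u\Phi_T$, and so $W_T\le2\Phi_T/u$. Lemma 4 then gives $B_T\lesssim n\Phi_T/u+n\delta+1$. Apply Lemma 5 with $\kappa:=\kappa_1u/(nk)$, where $0<\kappa_1\le\kappa_0$:
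$$
\Phi_T\lesssim\kappa_1\Phi_T+\frac{nkD}{\kappa_1u}+k^2D+n\delta.
$$
The hidden constant does not depend on $\kappa_1$, so a small enough universal $\kappa_1$ proves the claim.

For $T_0:=\lfloor n/2\rfloor+1$ we have $n+1-T_0\ge n/2$, and maximality of $T$ gives $\Phi_{T_0}\lesssim k^2D+n\delta$. Averaging (15) over $t<T_0$ yields $c\lesssim k^2D/n+\delta$, which is (10). $\square$

## 5 Lower bounds

Call a predictor *valid* for $\mathcal H$ if $P_Y$ is perfectly multicalibrated under every IID distribution. It need not be a fractional Venn predictor, and it may depend on the order of the training sequence. The use of $P_Y$ loses no generality: any probability selected using the data and randomization, but not the unknown distribution, can be computed for both values of the test label.

**Theorem 2.** *There is a universal $c_0>0$ with the following property. For all $2\le d\le n$ there are a finite $\mathbf X$, a space $\mathcal H$ of dimension at most $d$, and an IID distribution with $\mathbb P(Y=1\mid X)\in[1/4,3/4]$, under which every valid predictor has radius and width at least $c_0(d/n)^{2/3}$. If $d\ge\log_2n$, then $\mathcal H$ can be taken to be the span of the indicators of at most $d$ groups.*

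Thus Theorem 1, and Corollary 1(a) for a fixed $\alpha\le1/4$, are optimal up to the factor $\ln^2n$. The condition $d\ge2$ is needed, since for $d=1$ the Venn predictor with a single category has width $1/n$.

We use the completeness argument from the proof of [20, Theorem 2]. If $\mathbf X$ is finite, the IID expectation of a function of the data is a homogeneous polynomial in the probabilities of the observations. Its coefficients are the sums of the function over the distinct orderings of each bag (multiset) of $n$ observations. If the polynomial vanishes on the simplex, all these sums are zero. So every valid predictor satisfies
$$
\mathbb E\bigl(h(X)\,\phi(P_Y)\,(Y-P_Y)\mid\text{bag}\bigr)=0\tag{21}
$$
for all $h\in\mathcal H$, all bounded measurable $\phi$, and all bags. Conditioning on a bag means ordering it uniformly at random.

*Proof of Theorem 2.* Let $b:=\lceil d/2\rceil$, let $m$ be the largest power of 2 with $bm^3\le n$, and put $\theta:=1/(2m)$. The objects are the pairs $x=(j,\xi)$ with
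$$
j\in\{1,\dots,b\},\qquad\xi\in\{\tfrac14+\theta,\dots,\tfrac14+m\theta\}.
$$
The object is uniformly distributed, and its label is 1 with probability $\xi$.

Let $\mathcal H$ be spanned by the indicators of the $b$ values of $j$ and the function $\xi$. Its dimension is at most $b+1\le d$. For the statement about groups, replace $\xi$ by the $\log_2m$ binary digits of $(\xi-1/4)/\theta-1$. The span still contains $\xi$, and $b+\log_2m\le\lceil d/2\rceil+\lfloor d/3\rfloor\le d$.

For $x=(j,\xi)$, let $Z_x$ be the sum of $Y_i-\xi$ over all $i\le n$ with $X_i=x$, and let $\tilde Z_x$ be $Z_x/(4m)$ clipped to $[-1,1]$. These are functions of the bag. Put $\eta:=1/32$ and
$$
\phi_\xi(p):=\max\bigl(1-|p-\xi|/\theta,\,0\bigr),\qquad
\beta_j(p):=\eta\theta\sum_\xi\tilde Z_{(j,\xi)}\,\phi_\xi(p).
$$
Then $|\beta_j|\le\eta\theta$ and $\beta_j$ is $2\eta$-Lipschitz. From now on write $X=(j,\xi)$ for the test object, and define the 3-Lipschitz random function
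$$
\tau(p):=\bigl(\xi-p+\beta_j(p)\bigr)(Y-p).
$$
Applying (21) term by term gives $\mathbb E\tau(P_Y)=0$.

To bound $\mathbb E\tau(P)$ from below, condition on the training sequence, on $X$, and on $P=p$. The label $Y$ is then Bernoulli with parameter $\xi$. Let $\Delta\ge0$ be the increase in $\tilde Z_X$ when $Y$ changes from 0 to 1, and let $\bar\beta$ be the conditional mean of $\beta_j(p)$. The conditional mean of $\tau(p)$ is
$$
(\xi-p)^2+\bar\beta(\xi-p)+\xi(1-\xi)\,\eta\theta\,\phi_\xi(p)\Delta
\ \ge\ \Bigl[\tfrac12(\xi-p)^2+\tfrac3{16}\eta\theta\,\phi_\xi(p)\Delta\Bigr]-\tfrac12\eta^2\theta^2.
$$
The expression in brackets is nonnegative.

The contribution of the training sequence to $Z_X$ has second moment at most $n/(4bm)<2m^2$. With probability at least $7/9$ it is therefore at most $3m$ in absolute value. In that case there is no clipping, and $\Delta=\theta/2$. Since either $|\xi-p|\ge\theta/2$ or $\phi_\xi(p)\ge1/2$, the expression in brackets is then at least $3\eta\theta^2/64$. Hence
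$$
3\,\mathbb E|P-P_Y|\ge\mathbb E\tau(P)-\mathbb E\tau(P_Y)\ge\Bigl(\frac79\cdot\frac{3\eta}{64}-\frac{\eta^2}2\Bigr)\theta^2=\frac{\theta^2}{1536}.
$$
As $\theta\ge\frac12(b/n)^{1/3}$, this proves the bound for the radius. The bound for the width follows by taking $P:=P_0$. $\square$

Our last result shows that the radius in Theorem 1 cannot be replaced by the width, and that Corollary 1(a) needs its assumption on the labels.

**Proposition 3.** *Let $\mathbf X=\{0,1\}^d$, and let $\mathcal H$ be spanned by the constants and the $d$ coordinates. The minimum over valid predictors of the largest width under an IID distribution is exactly*
$$
\frac{2^d}{n}\Bigl(1-(1-2^{-d})^n\Bigr).
$$

*Proof.* Let $N$ be the number of training objects equal to $X$. The Venn predictor that puts two observations in the same category when their objects coincide is valid. If the objects have probabilities $\pi_x$, its width is
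$$
\mathbb E\frac1{N+1}=\frac1n\sum_x\bigl(1-(1-\pi_x)^n\bigr).
$$
By concavity this is largest for the uniform distribution, where it has the stated value.

Now take any valid predictor. Consider a bag consisting of $(x,1)$ and $l$ observations labelled 0, of which $N$ have object $x$. The Hamming distance to $x$ belongs to $\mathcal H$. Applying (21) to it shows that, given this bag, $P_Y=0$ a.s. on the event $X\ne x$. Using (21) with $h=1$ and the Cauchy–Schwarz inequality, still given the bag, we get
$$
\mathbb E(YP_Y)=\mathbb EP_Y^2\ge\frac{(\mathbb EP_Y)^2}{\mathbb P(X=x)}=\frac{1/n^2}{(N+1)/n}.
$$
Hence $\mathbb E(P_1\mid Y=1)\ge1/(N+1)$. In other words, when the test object is $x$ and the $l$ observations labelled 0 are presented in random order, the mean of $P_1$ is at least $1/(N+1)$.

Finally, let the objects be IID and uniform, and let all labels be 0. Validity forces $P_0=0$ a.s., and so the width is $\mathbb EP_1\ge\mathbb E(1/(N+1))$. $\square$

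In this example it is the probability indexed by a label that never occurs that makes the width large. The radius gives such a label no weight.

## 6 Conclusion

The validity of Venn prediction can be strengthened to exact calibration on overlapping groups, or against any finite-dimensional space of functions. The optimal radius is $(d/n)^{2/3}$, up to a factor of $\ln^2n$, under both exchangeability and the IID assumption. In particular, a number of observations nearly linear in $d$ makes the radius small.

We have not determined whether the logarithmic factor is needed. It also remains open whether the same radius can be attained in polynomial time, and what the optimal radius is for labels that are not binary.
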